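# A TRIPLE LOGARITHM IN MINIMAX DENSITY ESTIMATION AT A BOUNDARY WITH POLES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of a density near a known endpoint of its support, when the density or its derivative may have a pole there. Marron and Ruppert give separate algorithms for boundaries with and without poles, and ask how far the choice among them can be automated. We give a minimax answer for densities that are sums of $k$ terms $Ax^\alpha\phi(x)$. Here $k$ is fixed, $A\ge0$, each exponent is unknown in a compact interval $[\alpha_-,\alpha_+]\subset(-1,\infty)$, and the first two derivatives of $\log\phi$ obey a fixed bound. The loss is $n$ times the Kullback–Leibler divergence on the boundary region, so a bounded loss corresponds to the usual second order accuracy.

The minimax risk is bounded if $k=1$ or if $1+\alpha_+<2(1+\alpha_-)$. Otherwise it is asymptotic to $(k-1)\log\log\log n$, and this is also the sharp threshold for testing one term against $k$ terms. A single estimator attains the minimax risk, up to a factor $1+\epsilon$ and an additive constant, for all $k$ below a given bound. The proofs also cover mixtures of a fixed number $k\ge2$ of exponential densities with rates in $[a,b]$, where $b\ge2a>0$. Their minimax Kullback–Leibler risk is asymptotic to $(k-1)n^{-1}\log\log\log n$.

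*Key words and phrases:* Boundary effects, detection threshold, exponential mixtures, local entropy, minimax lower bound, pole at boundary.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $(0,1]$ with CDF $F$. Marron and Ruppert (1993) reduce the boundary bias of a kernel estimator by transforming the data first. The derivative of the transformation is a working model for $f$ near the endpoints. It is a polynomial in their Algorithm D, a beta density in Algorithm P, and a power of $x$ plus a linear function in Algorithm PD.

For Algorithm D they prove, under smoothness and positivity conditions, that the error is $O_P(n^{-2/5})$ up to the boundary. Their results for poles are preliminary. The user must also know which algorithm to run, and their Section 7 asks to what extent the data can make this choice.

We therefore ask two questions. Can any estimator keep second order accuracy at the boundary, uniformly over densities with all of these kinds of behavior? And how strong must a pole be before the data reveal it?

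For a single power times a smooth factor, not knowing the exponent costs only a constant. A sum of two such terms can behave differently. Suppose that $f$ is a smooth positive function plus $Ax^\alpha$, with $A\ge0$ and $\alpha\in[-1/2,0]$ unknown. Then no estimator is uniformly second order accurate in the boundary region. The squared error must grow by a factor of order $\log\log\log n$, and it need grow no more. The same happens for exponents in $[0,1]$, where $f$ is bounded and only $f'$ can have a pole. In the first case the difficulty arises near the exponent of Marron and Ruppert's $U^2$ density. In the second it arises at a linear zero, as in their parabolic density.

Section 2 defines the models and the loss. Section 3 contains the lower bound, and Section 4 gives an algorithm that attains it, including the constant. Section 5 treats the decision whether a pole is present, and Section 6 treats exponential mixtures. Earlier work and the limits of our results are discussed in Section 7. The Appendix contains the proofs.

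**2. Boundary models and boundary loss.** We consider the left boundary only. It is convenient to write an exponent $\alpha$ as $\gamma-1$. Fix $0<a<b<\infty$ and $L>0$, so that $\alpha_-=a-1$ and $\alpha_+=b-1$. Let $\mathcal F_k$ be the set of probability densities
$$f(x)=\sum_{j=1}^kA_jx^{\gamma_j-1}\phi_j(x),\qquad 0<x\le1,\tag{2.1}$$
where $A_j\ge0$, $\gamma_j\in[a,b]$, and each $\phi_j\in C^2[0,1]$ is positive with
$$\phi_j(0)=1,\qquad|(\log\phi_j)'|\le L,\qquad|(\log\phi_j)''|\le L.$$
The setting of Algorithm D corresponds to $k=1$ and $\gamma_1=1$. The working model of Algorithm P has $k=1$, and that of Algorithm PD suggests $k=2$ with $\gamma_1=1$.

On a window $(0,h]$, a linear approximation to the $\phi_j$ has squared relative bias of order $h^4$, while the relative variance is of order $1/\{nF(h)\}$. We define the *boundary region* to be $(0,h_f]$, where the two balance:
$$nh_f^4F(h_f)=1.\tag{2.2}$$
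If $0<f(0+)<\infty$, then $h_f$ has the familiar order $n^{-1/5}$.

For a density $g$ with CDF $G$, let
$$\mathrm{KL}_h(f,g)=\int_0^hf\log\frac fg+\{1-F(h)\}\log\frac{1-F(h)}{1-G(h)}.$$
This is the Kullback–Leibler divergence when all observations above $h$ are pooled, so it is nondecreasing in $h$. It suits transformation methods because it is unchanged when $f$, $g$ and the window are transformed together. The *boundary loss* and the minimax risk are
$$B_n(f,g)=n\,\mathrm{KL}_{h_f}(f,g),\qquad\mathcal R_{n,k}=\inf_{\hat f}\sup_{f\in\mathcal F_k}\mathbf E_fB_n(f,\hat f).$$
The infimum is over all estimators that are probability densities. They may use the whole sample.

If $g=f(1+r)$ with $r$ small, then $B_n(f,g)$ is about $h_f^{-4}/2$ times the $f$-weighted average of $r^2$ over the boundary region. A bounded loss thus corresponds to a relative error of order $h_f^2$, which is $n^{-2/5}$ in the setting of Algorithm D.

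Throughout, put
$$\ell_n=\log\log\log(n+20)\quad\text{if }b\ge2a,\qquad\ell_n=0\quad\text{if }b<2a.$$
We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p,q)=\int(p-q)^2/q$, and we use $H^2\le\mathrm{KL}\le\chi^2$. The integer $K$ is a fixed upper bound on $k$. Positive constants $C$ and $c$ depend only on $a$, $b$, $L$ and $K$, and on any subscript $\epsilon$ or $\eta$.

**3. A lower bound.** Suppose that a small multiple of $x^{\gamma-1}$ is added to the density $\beta x^{\beta-1}$. If $\gamma=\beta/2+s$ with $s>0$, the information about the added term is spread over the window in proportion to $x^{2s-1}dx$. It therefore lies where $\log(h_f/x)$ is of order $1/s$. Two small values of $s$ with a large ratio are seen in different parts of the sample, although the two exponents are nearly equal.

The data reach values of $\log(h_f/x)$ of order $\log n$. This leaves room for about $\log\log n$ nearly orthogonal perturbations, and the logarithm of that number is the cost of finding the right one. These perturbations belong to the model when $\beta\ge2a$.

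**Theorem 1.** *For every $k\ge1$, $\liminf\mathcal R_{n,k}>0$. If $k\ge2$ and $b\ge2a$, then*
$$\mathcal R_{n,k}\ge(k-1-o(1))\log\log\log n.\tag{3.1}$$
*In that case every sequence of nonnegative estimators also satisfies*
$$\sup_{f\in\mathcal F_k}Pr_f\Big\{n\int_0^{h_f}\big(\hat f^{1/2}-f^{1/2}\big)^2\ge\ell_n/5\Big\}\to1.\tag{3.2}$$

By (3.2), the extra factor is not caused by rare events or by the sensitivity of $\mathrm{KL}$ to small values of $\hat f$. When $[a,b]=[1/2,1]$ and $k=2$, the densities in the proof are a nearly constant smooth function plus a pure power $Ax^\alpha$.

**4. An automatic algorithm.** We first fix a window $(0,h]$. Replace $X_i$ by $\log(h/X_i)$ if $X_i\le h$, and by a symbol $\star$ otherwise. The new observations lie in $\mathcal T=[0,\infty)\cup\{\star\}$, which carries Lebesgue measure and a unit mass at $\star$. Call their density $f^{[h]}$. Then $\mathrm{KL}_h(f,g)=\mathrm{KL}(f^{[h]},g^{[h]})$.

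Let $\mathcal M_k$ be the set of probability densities on $\mathcal T$ such that
$$p(t)=\sum_{j=1}^kc_je^{-\gamma_jt}(1+d_je^{-t}),\qquad t\ge0,\tag{4.1}$$
where the $c_j\ge0$ are not all zero, $\gamma_j\in[a,b]$, and $|d_j|\le1/2$.

Take $f\in\mathcal F_k$, $h_f\le h\le4h_f$, and $n$ large. Replacing each $\phi_j(x)$ by $1+\phi_j'(0)x$ on the window, and putting the remaining mass at $\star$, gives a density $f^*\in\mathcal M_k$. As shown in the Appendix,
$$n\chi^2(f^{[h]},f^*)\le C.\tag{4.2}$$

The main step is to count the distinguishable members of $\mathcal M_k$ near a given density. The count must be uniform as coefficients vanish and exponents merge.

**Theorem 2.** *Let $p_0\in\mathcal M_K$, $k\le K$, $n\ge1$ and $R\ge2$. There is a nonempty set $\mathcal Q(p_0,k,R,n)$ of at most $CR^Ce^{(k-1)\ell_n}$ probability densities with the following property. For each $p\in\mathcal M_k$ with $H(p,p_0)\le R/\sqrt n$, some $q$ in the set satisfies $q\ge cp$ and $\chi^2(p,q)\le C/n$.*

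Fix $\eta\in(0,1/4)$. The next algorithm defines an estimator $\hat p_n$ from $n$ observations in $\mathcal T$, by recursion on $n$.

**Algorithm W—for a fixed Window**

(1) Let $n'=\lfloor\eta n\rfloor$, and compute $\hat p_{n'}$ from the first $n'$ observations. In a fixed $H$-dense sequence in $\mathcal M_K$, let $p_0$ be the first member whose distance from $\hat p_{n'}$ is within $n^{-1/2}$ of the infimum. If $n'=0$, let $p_0$ be the first member.

(2) Form a prior as follows. Draw $k$ uniformly from $\{1,\dots,K\}$, draw $j\ge1$ with probability $2^{-j}$, and draw $q$ uniformly from $\mathcal Q(p_0,k,2^j,n)$.

(3) For $i=0,\dots,n-n'$, compute the Bayes predictive density given the first $i$ of the remaining observations. Let $\hat p_n$ be the average of these densities.

**Theorem 3.** *Let the observations have any density $g$ on $\mathcal T$. For all $n\ge1$, $k\le K$ and $p\in\mathcal M_k$,*
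$$n\mathbf E\,\mathrm{KL}(g,\hat p_n)\le\frac{(k-1)\ell_n}{1-2\eta}+C_\eta\{1+n\chi^2(g,p)\}.$$

It remains to choose the window.

**Algorithm A—for Automatic estimation at a boundary**

(1) Let $\hat F$ be the empirical CDF of the first $\lfloor\eta n\rfloor$ observations. Let $\hat h$ be the smallest $h\in\{1/2,1/4,\dots\}$ with $nh^4\hat F(h)\ge2$, or $1/2$ if there is none.

(2) Apply Algorithm W to the other observations with window $(0,\hat h]$. Change variables back to $x$, and spread the mass at $\star$ over $(\hat h,1]$ according to any density there. Call the result $\tilde f$.

(3) Let $\hat f(x)=(1-n^{-1})\tilde f(x)+n^{-1}ax^{a-1}$.

**Theorem 4.** *Let $\epsilon>0$ and let $\eta$ be sufficiently small. For all large $n$, and simultaneously for all $k\le K$, Algorithm A satisfies*
$$\sup_{f\in\mathcal F_k}\mathbf E_fB_n(f,\hat f)\le(1+\epsilon)(k-1)\ell_n+C_\eta.$$
*Consequently $\mathcal R_{n,k}$ is of exact order one if $k=1$ or $b<2a$, and otherwise*
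$$\mathcal R_{n,k}\sim(k-1)\log\log\log n.$$

The algorithm is not told $k$. In particular, allowing for several poles leaves the risk bounded when $f$ has only one term.

**5. Deciding whether there is a pole.** Algorithm A averages over models. One may prefer an explicit choice between them. Let $\mathcal N$ be a nonempty subset of $\mathcal F_1$, such as $\mathcal F_1$ itself or its members with $\gamma_1=1$. Let
$$\mathcal A_n(\rho)=\Big\{f\in\mathcal F_k:\inf_{g\in\mathcal N}B_n(f,g)\ge\rho\Big\}.$$
These are the densities for which using the model $\mathcal N$ costs at least $\rho$. For tests of $\mathcal N$ against $\mathcal A_n(\rho)$, let $E_n(\rho)$ be the infimum of the sum of the largest type I and the largest type II error probabilities.

**Theorem 5.** *Fix $\epsilon\in(0,1)$.*

*(a) If $\rho_n\to\infty$ and $\rho_n\ge(1+\epsilon)(k-1)\ell_n$, then $E_n(\rho_n)\to0$.*

*(b) Suppose that $k\ge2$, $b\ge2a$, and $\mathcal N$ contains $\beta x^{\beta-1}$ for some $\beta\in[2a,b]$. If $\rho_n\le(1-\epsilon)(k-1)\ell_n$, then $E_n(\rho_n)\to1$.*

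For example, let $a\le1/2$ and $b\ge1$, and let $\mathcal N$ consist of the densities with $\gamma_1=1$. With $k=1$, part (a) says that the choice between a smooth boundary and a single power can be made reliably whenever the cost of ignoring the power tends to infinity. With $k=2$, the cost of ignoring an added pole can be $(1-\epsilon)\log\log\log n$ while no test does better, asymptotically and in the worst case, than guessing.

**6. Mixtures of exponential densities.** The members of $\mathcal M_k$ with $d_j=0$ and no mass at $\star$ are the mixtures of at most $k$ exponential densities with rates in $[a,b]$. This model has a compact parameter set, but its density cannot always be estimated at the parametric rate.

**Theorem 6.** *For this class of mixtures, $\inf_{\hat p}\sup_p\mathbf E_p\mathrm{KL}(p,\hat p)$ is $O(n^{-1})$ if $k=1$ or $b<2a$. Otherwise it is asymptotic to $(k-1)n^{-1}\log\log\log n$.*

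**7. Related work and concluding remarks.** Optimal boundary estimation without poles is studied by Cheng, Fan and Marron (1997) and by Bertin, El Kolei and Klutchnikoff (2018). Estimating a leading exponent is a tail index problem. Hall and Welsh (1984) find its optimal rates, and Carpentier and Kim (2015) show that adapting to the second order parameter costs a power of $\log\log n$. These results concern one parameter, whereas our loss measures the whole density in the boundary region.

The closest work is on mixtures. That a weak component with an unknown parameter produces iterated logarithms in testing goes back to Hartigan (1985); see also Hall and Stewart (2005). The special role of the ratio two is also known. It appears in the variance contamination model of Arias-Castro and Huang (2018), and in the work of Chen and Stewart (2024) on adaptive detection of one gamma component against a fully specified null. We claim neither idea as new. Theorem 5 gives a sharp threshold with a nonparametric null and any fixed number of added terms.

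For estimating the density of a finite mixture with compact parameter set, standard entropy arguments give squared Hellinger error of order $n^{-1}\log n$; see Ho and Nguyen (2015). Doss, Wu, Yang and Zhou (2023) remove the logarithm for Gaussian location mixtures. Theorem 6 shows that for exponential mixtures it cannot always be removed entirely, and determines what remains. We know of no earlier determination of the minimax risks in Theorems 4 and 6.

Several tools are borrowed. Local entropy is due to Le Cam (1973) and Birgé (1983), and the averaging of predictive densities to Barron (1987); see Yang and Barron (1999). The truncated second moment argument is standard (Ingster and Suslina, 2003). The proof of (A.12) uses a first crossing argument like that of Jia, Polyanskiy and Wu (2023). The integral operator in the proof of Theorem 2 is of a kind familiar from Müntz systems (Borwein and Erdélyi, 1995).

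Our least favorable densities change with $n$, so the lower bounds do not conflict with Marron and Ruppert's results at a fixed density. We have assumed a known endpoint, nonnegative coefficients, a fixed bound on $k$, and a compact range of exponents. Algorithm A is a theoretical construction, and we have not evaluated $C_\eta$. Since $\log\log\log n<2$ for $n<10^{700}$, the unavoidable growth of the risk is very slow. We do not know whether a simple transformation/kernel estimator attains the bound.

## APPENDIX—Proofs of (4.2) and Theorems 1–6

Write $\Phi(u,w)=u\log(u/w)-u+w\ge0$, so that $\mathrm{KL}(p,q)=\int\Phi(p,q)$.

**Proof of (4.2).** Since $e^{-L}\le\phi_j\le e^L$, the CDF $F(x)$ is within constant factors of $\sum A_jx^{\gamma_j}$, and $c\le\sum A_j\le C$. Hence
$$f(x)\le Cx^{a-1},\qquad h_f\le Cn^{-1/(4+b)},\qquad 1\le nh^4F(h)\le C\quad(h_f\le h\le4h_f).\tag{A.1}$$
For large $n$ we therefore have $|d_j|\le Lh\le1/2$ and $f^*(\star)\ge1/2$. By Taylor's theorem,
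$$f^{[h]}=f^*(1+r),\qquad|r|\le Ch^2\ \text{on }[0,\infty),\qquad|r(\star)|\le Ch^2F(h).\tag{A.2}$$
Thus $\chi^2(f^{[h]},f^*)\le Ch^4F(h)\le C/n$.

**Proof of Theorem 1.** Let $f_0(x)=\beta x^{\beta-1}$ with $\beta\in[a,b]$. Put
$$h_0=h_{f_0}=n^{-1/(4+\beta)},\qquad m=nh_0^\beta=h_0^{-4},\qquad z=x/h_0.$$
For the first assertion, take a smooth $w\not\equiv0$ with compact support in $(0,1)$ and $\int w(z)z^{\beta-1}dz=0$. For small $c$, the density $f_1=f_0\{1+ch_0^2w(z)\}$ lies in $\mathcal F_1$ and has $h_{f_1}=h_0$. Both $nH^2(f_1,f_0)$ and $n\chi^2(f_1,f_0)$ are of exact order one, and the densities agree above $h_0$. Le Cam's two point inequality gives the assertion.

Now let $k\ge2$ and $\beta\in[2a,b]$. Fix $\epsilon\in(0,1)$ and put
$$\ell=\ell_n,\qquad\mu^2=2(1-\epsilon)\ell,\qquad s_i=\ell^{-4i},\qquad\sigma_i^2=\frac{2s_i\mu^2}{\beta m}.$$
From the integers $i\ge1$ with $s_i\ge(\log n)^{-1/2}$, form $k-1$ disjoint blocks of the largest possible common size $M$. Then $\log M\sim\ell$. All estimates below are uniform in the indices.

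*The densities.* Let $\omega$ be smooth with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Define
$$\psi_i(x)=\sigma_i\,\omega(z)\,(z^{s_i-\beta/2}-\nu_i),$$
where $\nu_i$ is chosen to make $\int f_0\psi_i=0$. The $\nu_i$ are bounded. Hence $\psi_i\ge-o(1)$, and $|\psi_i|\le C\sigma_iz^{s_i-\beta/2}$ for $z\le1$. Let $\theta=(\theta_1,\dots,\theta_{k-1})$ contain one index from each block, and set
$$f_\theta=f_0\Big(1+\sum_l\psi_{\theta_l}\Big).$$
We have
$$\psi_i-\sigma_iz^{s_i-\beta/2}=-\sigma_i\big[\nu_i\omega(z)+\{1-\omega(z)\}z^{s_i-\beta/2}\big].$$
This function and its first two derivatives in $x$ are $O(\sigma_i/h_0^2)=O(\mu\sqrt{s_1})=o(1)$. So $f_\theta$ is a multiple of $x^{\beta-1}$ times an admissible $\phi$, plus positive multiples of $k-1$ powers with $\gamma=\beta/2+s_i\in[a,b]$. Thus $f_\theta\in\mathcal F_k$ for large $n$. Also $f_\theta=f_0$ above $h_0$, so $h_{f_\theta}=h_0$.

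*Distances.* Direct integration gives
$$n\int f_0\psi_i^2=\mu^2\{1+O(s_i)\},\qquad n\int f_0|\psi_i\psi_j|\le C\mu^2\frac{\sqrt{s_is_j}}{s_i+s_j}=O(\ell^{-1})\quad(i\ne j).\tag{A.3}$$
Let $z_n=\exp\{-(\log n)^{3/4}\}$. On $z\ge z_n$ every $\psi_i$ is $o(1)$, because $m$ is a positive power of $n$. The region $z<z_n$ contributes at most $C\mu^2z_n^{2s_i}=o(\mu^2)$ to the first integral in (A.3). Moreover $\Phi(1+y,1)\le(1+o(1))y^2/2$ for $y\ge-o(1)$, with asymptotic equality when $y=o(1)$. It follows that
$$n\mathrm{KL}(f_\theta,f_0)\sim(k-1)\mu^2/2,\qquad nH^2(f_\theta,f_{\theta'})\ge(1-o(1))\mu^2/2\quad(\theta\ne\theta').\tag{A.4}$$

*The indices cannot be found.* Give $\theta$ the uniform prior. Fix a block $l$. Let $g$ be $f_0$ times one plus a sum of $\psi_j$'s, with at most one from each of the other blocks. Then $g\ge(1-o(1))f_0$.

For $i$ in block $l$, put $\xi_i=f_0\psi_i/g$ and $W_i=\prod_{r\le n}\{1+\xi_i(X_r)\}$. Let $Pr_i$ refer to sampling from $g(1+\xi_i)$. Under $Pr_i$, the mean of $\log W_i$ is $n\int g\,\Phi(1+\xi_i,1)\le(1-\epsilon+o(1))\ell$. Its variance is $O(\ell)$, because $(1+y)\log^2(1+y)\le y^2$. With $U=e^{(1-\epsilon/2)\ell}$, Chebyshev's inequality gives
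$$Pr_i\{W_i>U\}=o(1),\qquad\text{while}\qquad U/M=o(1).\tag{A.5}$$
Any guess $\hat\theta_l$ satisfies $Pr_i\{\hat\theta_l=i\}\le U\,Pr_g\{\hat\theta_l=i\}+o(1)$. Averaging over $i$ and over the other coordinates of $\theta$, we obtain, uniformly over all guesses,
$$Pr\{\hat\theta_l=\theta_l\}\le U/M+o(1)=o(1).\tag{A.6}$$
If $\epsilon=1/10$, then by (A.4) the event in (3.2) can fail for at most one of the $f_\theta$ at a time. Using that $\theta$ as a guess, (3.2) follows from (A.6).

*The constant.* Let $\pi_i$ be the posterior probability that $i$ occurs in $\theta$. The posterior mean density is $\bar f=f_0(1+\sum\pi_i\psi_i)$. Applying (A.6) to the posterior mode in each block gives $\mathbf E\sum\pi_i^2=o(1)$. By (A.3),
$$n\mathbf E\,\mathrm{KL}(\bar f,f_0)\le n\mathbf E\,\chi^2(\bar f,f_0)=o(\mu^2).$$
The posterior expectation of $\mathrm{KL}_{h_0}(f_\theta,\hat f)$ is minimized by $\hat f=\bar f$. Its value there is the posterior expectation of $\mathrm{KL}(f_\theta,f_0)$, minus $\mathrm{KL}(\bar f,f_0)$. By (A.4), the Bayes risk is $(k-1)(1-\epsilon+o(1))\ell$. Since $\epsilon$ is arbitrary, (3.1) follows.

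**Proof of Theorem 2.** Put $\delta=n^{-1/2}$. Let $c_j^0$ and $\gamma_j^0$ be the coefficients and exponents of $p_0$, and let $p\in\mathcal M_k$ satisfy $H(p,p_0)\le R\delta$.

*Step 1: A weighted norm.* Every member of $\mathcal M_K$ satisfies
$$\tfrac13e^{-bs}p(t)\le p(t+s)\le3e^{-as}p(t),\qquad s,t\ge0.\tag{A.7}$$
So $p(t)$ is within constant factors of $\int_t^{t+1}p$. The triangle inequality in $L_2[t,t+1]$ then gives $p(t)\le C\{p_0(t)+R^2\delta^2\}$, and the same with $p$ and $p_0$ exchanged. Define
$$v(t)=\max\Big\{\delta^2,\ \max_jc_j^0e^{-\gamma_j^0t}\Big\},\qquad m=v(0)/\delta^2,\qquad\zeta=\delta^2/R.$$
Let $T_0$ be the first $t\ge0$ with $v(t)=\delta^2$, and let $T=T_0+1+(2/a)\log R$. Then $1\le m\le Cn$, and $v(t)\ge\delta^2e^{a(T_0-t)}$ for $t\le T_0$. Hence $T\le C\log(mR)$. The preceding bounds give
$$p+p_0\le CR^2v,\qquad v\le CR^3(p+\zeta),\qquad p(t)\le C_1\delta^2e^{-a(t-T)}\quad(t\ge T).\tag{A.8}$$
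Let $\|y\|^2=\int_0^Ty^2/v$. The first inequality in (A.8) implies $\|p-p_0\|\le CR^2\delta$.

Write $\partial=d/dt$. Suppose that $P(\partial)y=0$, where $P$ is monic of degree at most $6K$ with roots in $[-b-1,0]$. Then on every interval $I$ of length one,
$$\max_{0\le j\le6K}\ \sup_I|y^{(j)}|\le C\Big(\int_Iy^2\Big)^{1/2}.\tag{A.9}$$
Indeed, for each degree both sides are continuous and positive on the compact set of roots and unit initial conditions. As $v$ varies by a bounded factor on $I$, it follows that $|y|\le C\|y\|\sqrt v$ on $[0,T]$.

Put $P_\gamma=(\partial+\gamma)(\partial+\gamma+1)$ and $P^0=\prod_{j\le K}P_{\gamma_j^0}$. Let $V(\gamma_1,\dots,\gamma_k)$ be the null space of $P^0\prod_{j\le k}P_{\gamma_j}$. It has dimension at most $4K$, and it contains $p-p_0$ when the $\gamma_j$ are the exponents of $p$.

*Step 2: Moving an exponent.* Let $S$ consist of the numbers $s/2$ and $s/2-1$ for $s\in\{0,\gamma_1^0,\dots,\gamma_K^0\}$. Put
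$$\kappa(\gamma)=\max\{T^{-1},\operatorname{dist}(\gamma,S)\}.$$
Fix $\gamma'\in[a,b]$, and let $\lambda'$ be $\gamma'$ or $\gamma'+1$. The function $\Psi(t)=\lambda't+\frac12\log v(t)$ is convex and piecewise linear. Its slopes have absolute value at least $d=\operatorname{dist}(\gamma',S)$. Let $t_*$ minimize $\Psi$ on $[0,T]$, and define
$$Jy(t)=\int_{t_*}^te^{-\lambda'(t-s)}y(s)\,ds.$$
Then $(\partial+\lambda')Jy=y$, and
$$\frac{Jy(t)}{\sqrt{v(t)}}=\int_{t_*}^te^{-\{\Psi(t)-\Psi(s)\}}\frac{y(s)}{\sqrt{v(s)}}\,ds.$$
For $s$ between $t_*$ and $t$ we have $\Psi(t)-\Psi(s)\ge d|t-s|$. Young's convolution inequality, applied on each side of $t_*$, gives $\|Jy\|\le\|y\|/\kappa(\gamma')$.

For any $\lambda$, the function $\tilde y=y+(\lambda-\lambda')Jy$ satisfies $(\partial+\lambda')\tilde y=(\partial+\lambda)y$. So if $y$ is annihilated by a constant coefficient operator with the factor $\partial+\lambda$, then $\tilde y$ is annihilated by the operator with $\partial+\lambda'$ in its place. This holds for repeated roots too.

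Let $0<\tau\le1$, and say that $\gamma'$ *serves* $\gamma$ if $|\gamma-\gamma'|\le\tau\kappa(\gamma')$. If $\gamma_j'$ serves $\gamma_j$ for every $j$, then $2k$ such replacements produce
$$y\in V(\gamma_1',\dots,\gamma_k')\quad\text{with}\quad\|p-p_0-y\|\le C\tau R^2\delta.\tag{A.10}$$

*Step 3: Counting exponents.* Divide $[a,b]$ into the sets $\{2^i/T\le\kappa<2^{i+1}/T\}$, $i\ge0$. Each is contained in $2K+2$ intervals of length $2^{i+2}/T$, so it is served by at most $C/\tau$ of its own points. At most $C\log(2T)$ of these sets are nonempty. If $b<2a$, then $a-b/2\le\kappa\le b+1$, and at most $C$ are nonempty. In either case $[a,b]$ is served by at most $CRe^{\ell_n}/\tau$ points.

We next show that one of the $k$ exponents needs only $CR/\tau$ points. Suppose that for some $p$ in the ball, no $\gamma_j$ is within $1/T$ of any of the $3K$ numbers $\gamma_i^0$, $\gamma_i^0\pm1$. Give the null space of $P^0$ the norm $|\cdot|_2$ of $L_2[0,1]$. On this space, each linear factor of $P=\prod_jP_{\gamma_j}$ has norm at most $C$ by (A.9). Its determinant has absolute value at least $T^{-2K}$, so its inverse has norm at most $CT^{2K}$. Since $Pp=0$, another use of (A.9) gives
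$$|p_0|_2\le CT^{4K^2}|P(p-p_0)|_2\le CT^{4K^2}R^2\delta\sqrt{v(0)}.$$
If $m>1$, then $v(0)\le C|p_0|_2$. Therefore $\sqrt m\le CR^2\{\log(mR)\}^{4K^2}$, which forces $m\le CR^9$. But then $T\le C\log R$, and all of $[a,b]$ is served by $CR/\tau$ points.

If there is no such $p$, then every $p$ in the ball has an exponent in one of $3K$ fixed intervals of length $2/T$. These are served by $C/\tau$ points. In both cases, after relabeling the terms of $p$, at most $C(R/\tau)^ke^{(k-1)\ell_n}$ spaces are needed in (A.10).

*Step 4: Constructing densities.* In each of these spaces, the ball of radius $CR^2\delta$ has a $\tau R^2\delta$-net with at most $(C/\tau)^{4K}$ points. So we may take $y$ in (A.10) from these nets. The error $e=p-p_0-y$ satisfies an equation of order at most $6K$. By (A.8), (A.9) and $\delta\le\sqrt v$,
$$|e|\le C\tau R^2\delta\sqrt v\le C\tau R^5(p+\zeta)\quad\text{on }[0,T].$$
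Choose $\tau=cR^{-5}$ so that $|e|\le(p+\zeta)/2$.

Define $u=p_0+y+\zeta$ on $[0,T]$, and $u(t)=C_1\delta^2e^{-a(t-T)}$ for $t>T$. Let $\sqrt{u(\star)}$ be the least multiple of $\delta$ exceeding $\sqrt{p(\star)}$. It has at most $2R+2$ possible values. Then $u\ge p/2$ everywhere, and $u\ge(p+\zeta)/2$ on $[0,T]$. By (A.8),
$$\int_0^T\frac{(u-p)^2}u\le4\int_0^T\frac{\zeta^2+e^2}{p+\zeta}\le4\zeta\int_0^T\min\Big(1,\frac{CR^2\delta^2}v\Big)+CR^3\|e\|^2\le C\zeta\log R+C\delta^2\le C\delta^2.$$
The tail $t>T$ and the point $\star$ also contribute at most $C\delta^2$.

By the Cauchy–Schwarz inequality, $(\int u-1)^2\le C\delta^2\int u$, so $\int u\le C$. Hence $q=u/\int u$ satisfies $q\ge cp$ and
$$\chi^2(p,q)\le\Big(\int u\Big)\int\frac{(u-p)^2}u\le C\delta^2.$$
Let $\mathcal Q$ consist of $p_0$ and all the densities $q$ that arise in this way. Its size is at most $CR^Ce^{(k-1)\ell_n}$.

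**Proof of Theorem 3.** Let $r_n$ be the left side, put $r_0=1$, and let $x_n=n\chi^2(g,p)$, which we may assume finite. Condition on the first $n'$ observations, and let $\pi$ be the prior in Step 2.

By the chain rule, the expected divergences from $g$ to the $N=n-n'+1$ predictive densities add up to the divergence from $g^{\otimes N}$ to the Bayes mixture. For each $q$, that mixture is at least $\pi(q)q^{\otimes N}$. By convexity, the conditional risk of $\hat p_n$ is therefore at most
$$\mathrm{KL}(g,q)+\frac{\log\{1/\pi(q)\}}{(1-\eta)n}.$$
Put $Z=\sqrt nH(p,p_0)$. Take the least $j\ge1$ with $2^j\ge Z$, and the member $q$ of $\mathcal Q(p_0,k,2^j,n)$ given by Theorem 2. Then
$$\log\frac1{\pi(q)}\le(k-1)\ell_n+C\log(2+Z^2),$$
$$n\mathrm{KL}(g,q)\le2n\int\frac{(g-p)^2}q+2n\chi^2(p,q)\le C(1+x_n).$$
If $n'\ge1$, then $Z\le2\sqrt nH(p,\hat p_{n'})+1$. If $n'=0$, then $Z^2\le2/\eta$. In both cases $\mathbf EZ^2\le C(1+x_n+r_{n'}/\eta)$. Jensen's inequality and the sublinear growth of the logarithm give
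$$(1-\eta)r_n\le\eta r_{n'}+\{(k-1)\ell_n+C_\eta(1+x_n)\}.$$
The term in braces is nondecreasing in $n$ and may be taken at least 1. By induction, $r_n$ is at most this term divided by $1-2\eta$.

**Proof of Theorem 4.** If $F(h_f)/2<\hat F(h_f)<2F(h_f)$ and $n$ is large, then $h_f\le\hat h\le4h_f$. By (A.1), $nF(h_f)=h_f^{-4}\ge cn^{4/(4+b)}$. The binomial Chernoff bounds give, for large $n$ and all $f\in\mathcal F_K$,
$$Pr_f\{h_f\le\hat h\le4h_f\}\ge1-n^{-2}.\tag{A.11}$$
On this event, $B_n(f,\hat f)\le n\mathrm{KL}_{\hat h}(f,\tilde f)+2$. Given $\hat h$, Theorem 3 and (4.2) bound the expectation of the right side by
$$\frac{(k-1)\ell_n}{(1-\eta)(1-2\eta)}+C_\eta.$$
We always have $f/\hat f\le Cn$, so the complementary event contributes at most $n^{-1}\log(Cn)$. This proves the upper bound. The remaining assertions follow from Theorem 1.

**Proof of Theorem 5.** (a) We may assume that $\rho=\rho_n\le\log n$. Choose $\eta$ so that $1-4\eta>1/(1+\epsilon)$. Compute $\hat h$ as in Algorithm A, condition on $\hat h=h$, and use the remaining $N\ge(1-\eta)n$ observations.

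Let $\mathcal N_h\subset\mathcal M_1$ and $\mathcal A_h\subset\mathcal M_k$ consist of the approximations $f^*$ to those null and alternative densities, respectively, for which $h_f\le h\le4h_f$. By (4.2) and the Cauchy–Schwarz inequality, an event of probability $w$ under $(f^*)^{\otimes N}$ has probability at most $C\sqrt w$ under $(f^{[h]})^{\otimes N}$. In view of (A.11), it suffices to test $\mathcal N_h$ against $\mathcal A_h$ with errors tending to zero uniformly in $h$. We may assume that both sets are nonempty.

*Separation.* Take $p\in\mathcal A_h$ and $q\in\mathcal N_h$, with remainders $r$ and $r_0$ as in (A.2). We have the identity
$$\Phi\{p(1+r),q(1+r_0)\}=(1+r)\Phi(p,q)+p\,\Phi(1+r,1+r_0)+(r-r_0)(p-q).$$
The integral of the left side is at least $\rho/n$. By (A.1) and (A.2), $n\int(r-r_0)^2(p+q)\le C$. Writing $\Delta=n\mathrm{KL}(p,q)$ and using the Cauchy–Schwarz inequality on the last term, we get $\rho\le(1+o(1))\Delta+C+C\sqrt\Delta$. Hence $\Delta\ge(1-o(1))\rho$.

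*A Chernoff bound.* Let $\lambda=\log(p/q)$. We claim that
$$\int_{\lambda>0}p\lambda^2\le C\,\mathrm{KL}(p,q).\tag{A.12}$$
Both densities give $[0,\infty)$ mass of exact order $1/(nh^4)$, and give $\star$ mass at least $1/2$. So $\lambda(0)$ and $\lambda(\star)$ are bounded. By (A.7), $|\lambda(t+s)-\lambda(t)|\le\log9+bs$.

Choose a constant $C_2$ exceeding $\lambda(0)$, $\lambda(\star)$ and $\log9+b+1$. Where $0<\lambda\le C_2$, we have $p\lambda^2\le C\Phi(p,q)$. If $\lambda$ first reaches $C_2$ at $t_1$, then $\lambda\ge1$ on $[t_1,t_1+1]$, so $\mathrm{KL}(p,q)\ge cp(t_1)$. Also $\int_{t_1}^\infty p\lambda^2\le Cp(t_1)$ by (A.7). This proves (A.12).

For $0<s\le1$, the quantity $e^{-s\lambda}-1+s\lambda$ is at most $s^2\lambda^2/2$ if $\lambda>0$, and at most $s^2(e^{-\lambda}-1+\lambda)$ if $\lambda\le0$. By (A.12), there is a fixed $s=s(\eta)>0$ such that
$$\int pe^{-s\lambda}\le1-s(1-\eta)\mathrm{KL}(p,q).$$
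Let $W_p$ denote the likelihood of $p$, and put $x=(1-4\eta)\rho$. For large $n$ we have $x\le(1-3\eta)\Delta$, so Markov's inequality gives
$$Pr_p\{W_p\le e^xW_q\}\le e^{-s\eta\Delta}\le\exp[-s\eta\max\{\rho/2,\,nH^2(p,q)\}].\tag{A.13}$$
Markov's inequality for $W_p/W_q$ and for its square root gives
$$Pr_q\{W_p>e^xW_q\}\le\min\{e^{-x},\,e^{-NH^2(p,q)/2}\}.\tag{A.14}$$

*The test.* Let $\mathcal A'$ and $\mathcal N'$ be maximal $(n\rho)^{-1/2}$-separated subsets of $\mathcal A_h$ and $\mathcal N_h$ in the metric $H$. Apply Theorem 2 with $n$ replaced by a large multiple of $n\rho$, so that no member of $\mathcal Q$ approximates two separated points. It follows that a ball of radius $R/\sqrt n$, with $R\ge1$ and center in $\mathcal M_K$, contains at most $C(R\rho)^Ce^{(k-1)\ell_n}$ points of $\mathcal A'$ and at most $C(R\rho)^C$ points of $\mathcal N'$.

Reject when $\max_{\mathcal A'}W_p>e^x\max_{\mathcal N'}W_q$. Sum (A.14) over $p\in\mathcal A'$, treating separately the ball $\sqrt nH\le\rho$ and the shells $2^j\rho<\sqrt nH\le2^{j+1}\rho$. The type I error at any $q\in\mathcal N'$ is at most
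$$C\rho^Ce^{\rho/(1+\epsilon)-x}+\sum_{j\ge0}C(2^j\rho)^Ce^{\rho-4^j\rho^2/4}=o(1).$$
In the same way, (A.13) bounds the type II error at any $p\in\mathcal A'$ by
$$C\rho^Ce^{-s\eta\rho/2}+\sum_{j\ge0}C(2^j\rho)^Ce^{-s\eta4^j\rho^2}=o(1).$$
Passing from $\mathcal N'$ and $\mathcal A'$ to $\mathcal N_h$ and $\mathcal A_h$ changes probabilities by at most $\sqrt N(n\rho)^{-1/2}=o(1)$. This proves (a).

(b) Use the densities $f_\theta$ from the proof of Theorem 1, with $\epsilon/2$ in place of $\epsilon$, and keep the notation of that proof. For $i\ne j$ in one block, (A.3) gives
$$\mathbf E_gW_iW_j=\Big(1+\int g\xi_i\xi_j\Big)^n\le1+o(1).$$
By (A.5), under $g$ the variable $M^{-1}\sum W_iI\{W_i\le U\}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. Hence $\mathbf E_g|M^{-1}\sum W_i-1|\to0$. Remove the $k-1$ perturbations one block at a time. This shows that the average of the laws $f_\theta^{\otimes n}$ is within $o(1)$ of $f_0^{\otimes n}$ in total variation.

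It remains to show that $f_\theta\in\mathcal A_n(\rho_n)$. For $f_1\in\mathcal F_1$, put $\lambda=\log(f_0/f_1)$. Then
$$B_n(f_\theta,f_1)=n\mathrm{KL}(f_\theta,f_0)+n\mathrm{KL}_{h_0}(f_0,f_1)+n\int_0^{h_0}(f_\theta-f_0)\lambda.\tag{A.15}$$
On the window, $\lambda=y+O(h_0^2)$, where $y=u_0+u_1\log z+u_2z$ and $w=|u_1|+|u_2|\le C$. The constant $u_0$ does not contribute to the last term of (A.15). That term is therefore at most $Cm\sigma_1(w+h_0^2)=o(1)(\sqrt m\,w+1)$ in absolute value.

Next, $\int_{1/2}^1\min(y^2,1)\,dz\ge cw^2$. This is clear for large $|u_0|$. For bounded $u_0$ it follows from the linear independence of $1$, $\log z$ and $z$. Since $e^{-\lambda}-1+\lambda\ge c\min(\lambda^2,1)$ and $mh_0^4=1$, the middle term of (A.15) is at least $cmw^2-C$.

The last two terms of (A.15) thus add up to at least $-C$. By (A.4),
$$\inf_{f_1\in\mathcal F_1}B_n(f_\theta,f_1)\ge(1-\epsilon/2-o(1))(k-1)\ell_n\ge\rho_n$$
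for large $n$, which proves (b).

**Proof of Theorem 6.** Apply Theorem 3 with $g=p$. Removing the mass of $\hat p_n$ at $\star$ and renormalizing can only decrease the loss. Since $\eta$ is arbitrary, both upper bounds follow.

For the lower bound, repeat the proof of (3.1) with $\beta=b$, $h_0=1$, $m=n$, and $\omega\equiv1$ on $(0,1]$. The relation $m=h_0^{-4}$ was used there only to check the smoothness of $f_\theta$ and to locate its boundary region, and neither is needed now. Each $f_\theta$ is a mixture of $k$ densities $\gamma x^{\gamma-1}$ with $\gamma\in[a,b]$. The change of variables $t=-\log x$ turns it into an exponential mixture and leaves $\mathrm{KL}$ unchanged.

## REFERENCES

Arias-Castro, E., and Huang, R. (2018), "The sparse variance contamination model," arXiv:1807.10785.

Barron, A. R. (1987), "Are Bayes rules consistent in information?" in *Open Problems in Communication and Computation*, Springer, New York, 85–91.

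Bertin, K., El Kolei, S., and Klutchnikoff, N. (2018), "Adaptive density estimation on bounded domains," arXiv:1810.11107.

Birgé, L. (1983), "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181–237.

Borwein, P., and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities.* Springer, New York.

Carpentier, A., and Kim, A. K. H. (2015), "Adaptive and minimax optimal estimation of the tail coefficient," *Statistica Sinica*, **25**, 1133–1144.

Chen, Q., and Stewart, M. (2024), "Detection boundary for a sparse gamma scale mixture model," preprint.

Cheng, M.-Y., Fan, J., and Marron, J. S. (1997), "On automatic boundary corrections," *Annals of Statistics*, **25**, 1691–1708.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023), "Optimal estimation of high-dimensional Gaussian location mixtures," *Annals of Statistics*, **51**, 62–95.

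Hall, P., and Stewart, M. (2005), "Theoretical analysis of power in a two-component normal mixture model," *Journal of Statistical Planning and Inference*, **134**, 158–179.

Hall, P., and Welsh, A. H. (1984), "Best attainable rates of convergence for estimates of parameters of regular variation," *Annals of Statistics*, **12**, 1079–1084.

Hartigan, J. A. (1985), "A failure of likelihood asymptotics for normal mixtures," in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, Wadsworth, 807–810.

Ho, N., and Nguyen, X. (2015), "Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures," arXiv:1501.02497.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Jia, Z., Polyanskiy, Y., and Wu, Y. (2023), "Entropic characterization of optimal rates for learning Gaussian mixtures," arXiv:2306.12308.

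Le Cam, L. (1973), "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, **1**, 38–53.

Marron, J. S., and Ruppert, D. (1993), "Transformations to reduce boundary bias in kernel density estimation," Institute of Statistics Mimeo Series #2300, University of North Carolina.

Yang, Y., and Barron, A. (1999), "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, **27**, 1564–1599.
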